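\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\newcommand{\Bsf}{{\mathsf B}}
\newcommand{\Hsf}{{\mathsf H}}
\newcommand{\Ksf}{{\mathsf K}}
\newcommand{\Lsf}{{\mathsf L}}
\newcommand{\Msf}{{\mathsf M}}
\newcommand{\Nsf}{{\mathsf N}}
\newcommand{\Rsf}{{\mathsf R}}
\newcommand{\rsf}{{\mathsf r}}
\newcommand{\Jc}{{\mathcal J}}
\newcommand{\Qc}{{\mathcal Q}}
\newcommand{\Sc}{{\mathcal S}}
\newcommand{\Yc}{{\mathcal Y}}
\newcommand{\FF}{{\mathbb F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Combination Networks with End-User Caches: The Exact Threshold for the Single-User Cut-Set Bound and New Bounds beyond It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the large-cache regime of the $(\Hsf,\rsf,\Msf,\Nsf)$ combination network, in which each of $\Ksf=\binom{\Hsf}{\rsf}$ users caches the equivalent of $\Msf$ out of $\Nsf$ files and reaches the server through its own set of $\rsf$ out of $\Hsf$ relays. The single-user cut-set load $(1-\Msf/\Nsf)/\rsf$ is known to be achievable when $1-\Msf/\Nsf\le(\Hsf-\rsf+1)/\Ksf$. We prove that this condition is also necessary, for arbitrary schemes and all $2\le\rsf<\Hsf$, $\Nsf\ge2$. We then study the excess of the optimal load over the cut-set load when $1-\Msf/\Nsf$ is $x$ times the threshold. For fixed $\rsf$ and $\Hsf\to\infty$, the excess is determined up to a factor $1+o(1)$ for arbitrary schemes if $x\le2$, and for arbitrary placement with linear delivery if $x=o(\Hsf)$. For $\rsf=2$ and $\Nsf\ge\Ksf$, the next segment of the tradeoff is found exactly among linear schemes that cache each file separately; for four relays, the whole tradeoff is found in this class. Finally, a refined asymmetric coded placement lowers the memory needed for a range of coded caching gains when $\rsf\ge3$.
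\end{abstract}

\section{Introduction}
\label{sec:intro}
A cache-aided network works in two phases. In the {\it placement phase} the users fill their memories before their requests are known. In the {\it delivery phase} each user asks for one file, and the server sends messages from which, together with its cache, each user can decode. Maddah-Ali and Niesen (MAN)~\cite{man} showed for a single shared link that one coded message can serve many users at once.

The {\it combination network}~\cite{ji} is a basic model of caching with relays. A server with $\Nsf$ files has a separate link to each of $\Hsf$ cacheless relays. For every set of $\rsf$ relays there is one user, with a cache of $\Msf$ files, attached to exactly those relays. There are $\Ksf:=\binom{\Hsf}{\rsf}$ users, and the aim is to minimize the largest link load. The cut around a single user shows that this load is at least $(1-\Msf/\Nsf)/\rsf$.

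\paragraph*{\textbf{Past Work (for combination networks)}}
Cut-set bounds and the first schemes appear in~\cite{ji}. The schemes in~\cite{tang,zy} run a separate MAN scheme at each relay. Stronger converse bounds, restricted to uncoded placement, are given in~\cite{wanuncoded}. Constructions with small subpacketization are given in~\cite{yan,cheng}.

The closest work is that of Wan, Ji, Piantanida and Tuninetti~\cite{wan}. They introduced an asymmetric placement based on an MDS (Maximum Distance Separable) code, which gives one achievable point for each coded caching gain~\cite[Thm.1 and Thm.3]{wan}. They deduced that the load $(1-\Msf/\Nsf)/\rsf$ is optimal whenever $1-\Msf/\Nsf\le(\Hsf-\rsf+1)/\Ksf$~\cite[Thm.2]{wan}; the same range was obtained by Yan, Wigger and Yang~\cite{yan}. These results do not say whether the range can be enlarged, or how fast the load must grow outside it. Also, for $\rsf\ge3$ the placement of~\cite{wan} can need more memory than that of~\cite{zy}, while the placement of~\cite{wanita} improves on~\cite{zy} only for small gains.

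\paragraph*{\textbf{Contributions}}
We strengthen both the achievability and the optimality results of~\cite{wan}.
\begin{enumerate}
\item We refine the placement of~\cite{wan}. At equal gain it never needs more memory than~\cite{wan} or~\cite{zy}. For $\rsf\ge3$ and an explicit range of gains it needs strictly less than each of~\cite{wan,zy,wanita}.
\item We prove a converse for arbitrary schemes and any $\Nsf\ge2$. It shows that the range found in~\cite{wan,yan} is exactly the range in which the load $(1-\Msf/\Nsf)/\rsf$ is achievable.
\item For fixed $\rsf$ and $\Hsf\to\infty$, we find the excess over this load with its exact leading constant. This holds for arbitrary schemes when $1-\Msf/\Nsf$ is at most twice the threshold, and for linear delivery with arbitrary placement when it is $o(\Hsf)$ times the threshold. On the latter range the excess of arbitrary schemes is found within a factor $2+o(1)$.
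\item For $\rsf=2$, $\Nsf\ge\Ksf$ and linear schemes that cache each file separately, we extend the exact tradeoff from $1-\Msf/\Nsf\le2/\Hsf$ to $1-\Msf/\Nsf\le4/(\Hsf+1)$, and to all $\Msf$ when $\Hsf=4$.
\end{enumerate}
The converse bounds treat users with disjoint relay sets as one group. Such groups were used for achievability in~\cite{tang}. We combine them with demands that involve only two files, as in the shared-link bounds of~\cite{yma,tian}, and with a subspace argument that Prakash and Krishnan~\cite{pk} developed for regenerating codes.

Section~\ref{sec:model} sets up the model and states the results. Sections~\ref{sec:scheme}--\ref{sec:exact} prove Thm.\ref{thm:scheme}--Thm.\ref{thm:exact}.

\section{System Model and Main Results}
\label{sec:model}
We write $[n]:=\{1,\ldots,n\}$ and set $\binom{a}{b}=0$ if $a<b$. System parameters are in sans-serif. For a collection $\Qc$ of sets, $\cup\Qc$ is the union of its members. Throughout, $2\le\rsf<\Hsf$ and $\Nsf\ge2$, and
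\begin{align*}
\Ksf':=\binom{\Hsf-1}{\rsf-1},\qquad
\Ksf'':=\binom{\Hsf}{\rsf-1},\qquad
\Lsf:=\left\lceil\frac{\Ksf}{\lfloor\Hsf/\rsf\rfloor}\right\rceil .
\end{align*}

\subsection{System Model}
The files $F_1,\ldots,F_\Nsf$ are independent, and each consists of $\Bsf$ uniform symbols of a finite field $\FF$ chosen by the designer. A user is identified with its set of relays $\Sc\subseteq[\Hsf]$, $|\Sc|=\rsf$. Its cache $Z_\Sc$ is an arbitrary function of the files with at most $\Msf\Bsf$ symbols.

Given the demands $(d_\Sc)$, the server sends to relay $h$ a message $X_h$ of at most $\Rsf\Bsf$ symbols. Since only the largest link load matters, we may assume that each relay forwards its whole message. User $\Sc$ must recover $F_{d_\Sc}$ from $Z_\Sc$ and $X_\Sc:=(X_h:h\in\Sc)$, for every demand vector, with error probability vanishing as $\Bsf\to\infty$. The infimum of the achievable $\Rsf$ is the optimal {\it max-link load} $\Rsf^\star$.

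We use the uncached fraction and the {\it excess} of a scheme,
\begin{align*}
\eps:=1-\Msf/\Nsf,\qquad \delta:=\rsf\Rsf-\eps .
\end{align*}
The single-user cut-set bound~\cite{ji} reads $\delta\ge0$. As in~\cite{wan}, the {\it coded caching gain} is $g:=\Ksf\eps/(\Hsf\Rsf)=\Ksf'\eps/(\rsf\Rsf)$.

A scheme has {\it linear delivery} if every $X_h$ is a linear function of the files; its caches and decoders are unrestricted. It is {\it file-wise linear} if, in addition, each cached symbol is a linear function of a single file. The optimal excess is denoted by $\delta^\star$ over all schemes, by $\delta_{\rm LD}$ under linear delivery, and by $\delta_{\rm FL}$ (with load $\Rsf_{\rm FL}$) over file-wise linear schemes. Thus $\delta^\star\le\delta_{\rm LD}\le\delta_{\rm FL}$.

\subsection{Main Results}
Thm.\ref{thm:scheme} gives the achievable points. Thm.\ref{thm:general} and Thm.\ref{thm:linear} are converse bounds, and Thm.\ref{thm:exact} and Thm.\ref{thm:asymptotic} are optimality results.

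\begin{thm}
\label{thm:scheme}
For $q\in[\Ksf']$, let
\begin{align*}
D_q:=\sum_{j=1}^{\rsf}(-1)^{j-1}\binom{\rsf}{j}\binom{\binom{\Hsf-j}{\rsf-1}}{q}.
\end{align*}
A file-wise linear scheme with gain $g=\Ksf'-q+1$ achieves
\begin{align}
\eps=\eps_q:=\frac{\rsf\binom{\Ksf'-1}{q-1}}{D_q},\qquad
\Rsf=\frac{\binom{\Ksf'}{q-1}}{D_q}.
\label{eq:points}
\end{align}
\end{thm}

The point $q=1$ is the optimal point of~\cite{wan,yan}. It has $\delta=0$ and
\begin{align*}
\eps_1=\frac{\rsf}{\Ksf''}=\frac{\Hsf-\rsf+1}{\Ksf}.
\end{align*}

\begin{thm}
\label{thm:general}
For arbitrary schemes,
\begin{align}
\delta^\star\ge\frac{\Ksf''\eps-\rsf}{\Ksf'(\Lsf-1)/2+(\Ksf''-\Ksf')(\rsf\Lsf-1)}.
\label{eq:general}
\end{align}
In particular,
\begin{align*}
\Rsf^\star=\frac{1-\Msf/\Nsf}{\rsf}
\quad\text{if and only if}\quad
\Msf\ge\frac{(\Ksf-\Hsf+\rsf-1)\Nsf}{\Ksf}.
\end{align*}
Moreover, if $\eps\ge2\rsf/\Ksf'$, then
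\begin{align}
\delta^\star\ge\frac{\Ksf'\eps^2}{2\rsf\Lsf}.
\label{eq:quadratic}
\end{align}
\end{thm}

Let $\Phi$ be the piecewise linear function with $\Phi(q)=\binom q2$ at the integers $q\ge0$. Equivalently, $\Phi(x)=qx-\binom{q+1}{2}$ with $q=\lfloor x\rfloor$. It satisfies $x(x-1)/2\le\Phi(x)\le x^2/2$.

\begin{thm}
\label{thm:linear}
Let $(\eta,\ell)$ be either of the pairs
\begin{align*}
(\eps_1,\Lsf),\qquad
\Big(\frac{\rsf}{(\rsf-1)(\Hsf-\rsf+1)},\,\Hsf\Big).
\end{align*}
For linear delivery and arbitrary placement, if $\eps/\eta\le(\ell-1)/2$, then
\begin{align}
\delta_{\rm LD}\ge\frac{2\eta}{\ell-1}\,\Phi(\eps/\eta).
\label{eq:linear}
\end{align}
\end{thm}

\begin{thm}
\label{thm:exact}
Let $\rsf=2$ and $\Nsf\ge\Ksf$. For $2/\Hsf\le\eps\le4/(\Hsf+1)$, the optimal load of file-wise linear schemes is
\begin{align}
\Rsf_{\rm FL}=\frac{\eps}{2}+\frac{\Hsf\eps-2}{(\Hsf-1)(\Hsf-2)}.
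\label{eq:exact}
\end{align}
If in addition $\Hsf=4$, then for every $\mu:=\Msf/\Nsf\in[0,1]$,
\begin{align}
\Rsf_{\rm FL}=\max\Big\{\frac32-5\mu,\ 1-2\mu,\ \frac{5-7\mu}{6},\ \frac{1-\mu}{2}\Big\}.
\label{eq:four}
\end{align}
\end{thm}

\begin{thm}
\label{thm:asymptotic}
Fix $\rsf$ and let $\Hsf\to\infty$. Put $x:=\eps/\eps_1$ and
\begin{align*}
\Delta:=\frac{2\rsf}{\Ksf'\Ksf''}\,\Phi(x).
\end{align*}
The following hold uniformly in $\Nsf\ge2$.
\begin{enumerate}
\item If $1\le x\le2$, then $\delta^\star=(1+O(1/\Hsf))\Delta$.
\item If $1\le x=o(\Hsf)$, then $\delta_{\rm LD}=(1+O(x/\Hsf))\Delta$ and $\delta^\star\ge(1/2-O(1/\Hsf))\Delta$.
\item If $\eps\to0$ and $\Hsf\eps\to\infty$, then $(1-1/\rsf-o(1))\eps^2\le\delta_{\rm LD}\le(1+o(1))\eps^2$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
{\it Converse.} Both $\Ksf''$ and $\Lsf$ equal $(1+O(1/\Hsf))\Ksf'$, and $\Ksf'\ge\Hsf-1$. So~\eqref{eq:general} gives
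\begin{align*}
\delta^\star\ge(1-O(1/\Hsf))\frac{2\rsf}{\Ksf'\Ksf''}(x-1).
\end{align*}
Since $\Phi(x)=x-1$ on $[1,2]$, this is the lower bound in item~1. Since $\Phi(x)\le2(x-1)$ on $[1,4]$, it also gives the bound on $\delta^\star$ in item~2 for $x\le4$. For $x\ge4$, use~\eqref{eq:quadratic} and $\Phi(x)\le x^2/2$. The lower bounds on $\delta_{\rm LD}$ in items~2 and~3 are~\eqref{eq:linear} with the first and the second pair, respectively.

{\it Achievability.} The point~\eqref{eq:points} has
\begin{align}
\frac{\delta}{\eps}=\frac{q-1}{\Ksf'-q+1}.
\label{eq:ratio}
\end{align}
By memory sharing with $\Msf=\Nsf$, this ratio is achievable at every $0<\eps\le\eps_q$. Section~\ref{sec:scheme} shows that $D_q\le\min\{\binom{\Ksf''}{q},\rsf\binom{\Ksf'}{q}\}$. Hence $\eps_q\ge q/\Ksf'$, and $q=\lceil\Ksf'\eps\rceil$ gives $\delta\le\eps^2/(1-\eps)$. This proves item~3.

For items~1 and~2, let $p:=\lceil2x\rceil$ and $\lambda:=1-2\rsf p/\Hsf$. For large $\Hsf$ we have $\lambda\ge1/2$ and $p\le\Ksf'/2$. Since $\Ksf''-\Ksf'=(\rsf-1)\Ksf''/\Hsf$, every $q\in[p]$ satisfies
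\begin{align*}
\frac{\eps_q}{\eps_1}\ge q\prod_{j=1}^{q-1}\frac{\Ksf'-j}{\Ksf''-j}
\ge q\Big(1-\frac{2\rsf(q-1)}{\Hsf}\Big)\ge1+\lambda(q-1).
\end{align*}
By~\eqref{eq:ratio}, an excess of at most $\frac{2\eps_1}{\Ksf'-p}\binom q2$ is achievable at $\eps=(1+\lambda(q-1))\eps_1$. As $(x-1)/\lambda\le p-1$, memory sharing between these points gives
\begin{align*}
\delta_{\rm FL}\le\frac{2\eps_1}{\Ksf'-p}\,\Phi\Big(1+\frac{x-1}{\lambda}\Big).
\end{align*}
The function $\Phi(1+s)/s^2$ is nonincreasing, because on $(q-1,q)$ its derivative is $-q(s-q+1)/s^3$. So the right side is at most $\lambda^{-2}\frac{\Ksf'}{\Ksf'-p}\Delta=(1+O(x/\Hsf))\Delta$.
\end{IEEEproof}

\begin{rem}
\label{rem:compare}
At every gain, the memory in Thm.\ref{thm:scheme} is at most that of~\cite[Thm.1 and Thm.3]{wan} and that of~\cite{zy}. If $\rsf\ge3$ and $\binom{\Hsf-2}{\rsf-2}+2\le g\le\Ksf'-2$, it is strictly smaller than all of these and than that of~\cite{wanita}. This is proved in the Appendix. For $\rsf=2$ the points~\eqref{eq:points} are those of~\cite{wan}. The scheme of~\cite{wan} also attains the upper bounds in items~1 and~2 of Thm.\ref{thm:asymptotic}, so the new part of these items, and of Thm.\ref{thm:exact}, is the converse.
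\end{rem}

\begin{rem}
As $x\to\infty$ we have $\Delta\sim\eps^2/\rsf$. Item~3 therefore shows that, for $\rsf\ge3$, the formula for $\delta_{\rm LD}$ in item~2 fails when $1/\Hsf\ll\eps\ll1$. We do not know whether~\eqref{eq:linear} and~\eqref{eq:exact} hold for arbitrary schemes.
\end{rem}

\section{Proof of Thm.\ref{thm:scheme}}
\label{sec:scheme}
We keep the coded symbols and the multicast messages of~\cite{wan}. The change is that a user stores a symbol only if one of its own relays can carry that symbol.

\begin{example}[$\Hsf=6$, $\rsf=3$, $\Nsf=20$, $g=8$]
Here $q=3$, and the symbols are indexed by collections of three pairs of relays. A relay carries a symbol only if it lies in none of the three pairs. User $\{1,2,3\}$ receives $108$ symbols of its file. It stores $220$ symbols per file in~\cite[Thm.1]{wan} and $214$ in~\cite[Thm.3]{wan}. Among them is the symbol indexed by $\{\{1,4\},\{2,4\},\{3,5\}\}$, which never passes through relays $1$, $2$ or $3$. Removing all such symbols leaves $193$. The memory is then $20\cdot193/301\approx12.82$, against $13.29$ in~\cite[Thm.3]{wan} and $14$ in~\cite{zy,wanita}.
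\end{example}

In general, let $\Qc$ range over the collections of $q$ distinct $(\rsf-1)$-subsets of $[\Hsf]$. Call $\Qc$ {\it visible} to user $\Sc$ if some $h\in\Sc$ lies outside $\cup\Qc$. Exactly $\binom{\binom{\Hsf-j}{\rsf-1}}{q}$ collections avoid $j$ given relays. By inclusion-exclusion, $D_q$ collections are visible to each user. In particular $D_q\le\binom{\Ksf''}{q}$, and the union bound gives $D_q\le\rsf\binom{\Ksf'}{q}$.

\paragraph*{Placement phase}
Split $F_n$ into $D_q$ equal pieces. Over a large enough field, encode them by an MDS code into $\binom{\Ksf''}{q}$ symbols $f_{n,\Qc}$. For every $n$, user $\Sc$ stores $f_{n,\Qc}$ if $\Qc$ is visible to $\Sc$ and no member of $\Qc$ is a subset of $\Sc$.

Suppose $\Qc$ is visible to $\Sc$ but not stored, and take $h\in\Sc\setminus\cup\Qc$. A member of $\Qc$ inside $\Sc$ must equal $\Sc\setminus\{h\}$, so $h$ is unique. The other $q-1$ members are arbitrary among the remaining $\Ksf'-1$ sets that avoid $h$. Hence there are $\rsf\binom{\Ksf'-1}{q-1}$ such collections, and $\eps=\eps_q$.

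\paragraph*{Delivery phase}
For each relay $h$ and each collection $\Qc'$ of $q-1$ distinct $(\rsf-1)$-subsets of $[\Hsf]\setminus\{h\}$, the server sends to $h$ the sum
\begin{align*}
\sum_{\Yc\notin\Qc'}f_{d_{\Yc\cup\{h\}},\,\Qc'\cup\{\Yc\}},
\end{align*}
where $\Yc$ ranges over the $(\rsf-1)$-subsets of $[\Hsf]\setminus\{h\}$.

Let $\Sc=\Yc_0\cup\{h\}$ with $\Yc_0\notin\Qc'$. For $\Yc\ne\Yc_0$, the collection $\Qc'\cup\{\Yc\}$ avoids $h$ and does not contain $\Yc_0$, so user $\Sc$ has stored that term. It thus recovers $f_{d_\Sc,\Qc'\cup\{\Yc_0\}}$. In this way it obtains all $D_q$ visible symbols of its file, and it decodes.

\paragraph*{Max-link load}
Each relay carries $\binom{\Ksf'}{q-1}$ sums of length $\Bsf/D_q$, which gives~\eqref{eq:points}. The gain is $\Ksf'\binom{\Ksf'-1}{q-1}/\binom{\Ksf'}{q-1}=\Ksf'-q+1$.

\section{Proof of Thm.\ref{thm:general}}
\label{sec:general}
Fix a scheme with load $\Rsf$ and excess $\delta$. Entropies are in base $|\FF|$. We use Fano's inequality a number of times that does not depend on $\Bsf$, and we omit the resulting $o(\Bsf)$ terms.

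\subsection{Demands with Two Files}
Fix $n_0\in[\Nsf]$ and let $G:=(F_n:n\ne n_0)$. For a set $\Gamma$ of users and $n\ne n_0$, consider the demand in which the users in $\Gamma$ request $F_n$ and all others request $F_{n_0}$. Let $X_h^\Gamma$ be the list of the $\Nsf-1$ messages sent to relay $h$ under these demands, and let $X_\Sc^\Gamma:=(X_h^\Gamma:h\in\Sc)$. Define
\begin{align*}
\bar H(\cdot\,|\,\cdot):=\frac{H(\cdot\,|\,\cdot,F_{n_0})}{(\Nsf-1)\Bsf},\qquad
\alpha_\Sc:=\bar H(G|Z_\Sc),\qquad
\beta_\Sc:=\rsf\Rsf-\frac{H(F_{n_0}|Z_\Sc)}{\Bsf}.
\end{align*}
Then $\bar H(G)=1$ and $\bar H(X_h^\Gamma)\le\Rsf$. Let $\alpha$ and $\beta$ be the averages of $\alpha_\Sc$ and $\beta_\Sc$ over all $\Sc$ and $n_0$.

\begin{lem}
\label{lem:basic}
The following hold.
\begin{enumerate}
\item[(a)] If $\Sc\in\Gamma$, then $\bar H(G|Z_\Sc,X_\Sc^\Gamma)=0$.
\item[(b)] If $\Sc\notin\Gamma$, then $\bar H(X_\Sc^\Gamma|Z_\Sc)\le\beta_\Sc$.
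\item[(c)] If $0\le a\le b$, then $a\eps-b\delta\le a\alpha-b\beta$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Part (a) is the decoding condition. In (b), user $\Sc$ decodes $F_{n_0}$ under each of the $\Nsf-1$ demands. For each of them,
\begin{align*}
H(X_\Sc|Z_\Sc,F_{n_0})=H(X_\Sc|Z_\Sc)-H(F_{n_0}|Z_\Sc)\le\beta_\Sc\Bsf,
\end{align*}
and we sum over the demands.

For (c), let $\theta$ be the average of $H(F_{n_0}|Z_\Sc)/\Bsf$. From $H(F_1,\ldots,F_\Nsf|Z_\Sc)\ge\Nsf\eps\Bsf$ we get $\theta\ge\eps$ and
\begin{align*}
\alpha\ge\frac{\Nsf\eps-\theta}{\Nsf-1}\ge\eps-(\theta-\eps).
\end{align*}
Also $\beta=\delta-(\theta-\eps)$. Hence $a\alpha-b\beta\ge a\eps-b\delta+(b-a)(\theta-\eps)$.
\end{IEEEproof}

We will work with an ordered list $\Gamma_1,\ldots,\Gamma_\ell$ of disjoint classes of users, and write $m(\Sc)$ for the index of the class containing $\Sc$. Each inequality we derive also holds for every $n_0$, after every relabeling of the relays, and for the reversed list. {\it Averaging} over these choices replaces $\alpha_\Sc$ by $\alpha$, $\beta_\Sc$ by $\beta$, and $(m(\Sc)-1)\beta_\Sc$ by $(\ell-1)\beta/2$.

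\subsection{Information Carried by a Relay}
Baranyai's theorem~\cite{baranyai} states that the $\rsf$-subsets of $[\Hsf]$ can be partitioned into $\Lsf$ classes, each consisting of pairwise disjoint sets. Here $\Lsf\ge3$, since the users inside $[\rsf+1]$ intersect pairwise. Take any $\ell$ of these classes $\Gamma_1,\ldots,\Gamma_\ell$, and put
\begin{align*}
T_h^m:=(X_h^{\Gamma_1},\ldots,X_h^{\Gamma_m}),\qquad T_\Sc^m:=(T_h^m:h\in\Sc).
\end{align*}
For $\Sc\in\Gamma_m$, parts (a) and (b) of Lemma~\ref{lem:basic} give
\begin{align*}
\sum_{h\in\Sc}\bar H(X_h^{\Gamma_m}|T_h^{m-1})
\ge\bar H(X_\Sc^{\Gamma_m}|T_\Sc^{m-1},Z_\Sc)
=\bar H(G|T_\Sc^{m-1},Z_\Sc)
\ge\alpha_\Sc-(m-1)\beta_\Sc .
\end{align*}
Each relay belongs to at most one user of each class. Summing over the users and using the chain rule,
\begin{align}
\sum_{h\in[\Hsf]}\bar H(T_h^\ell)\ge\sum_{m=1}^{\ell}\sum_{\Sc\in\Gamma_m}\big(\alpha_\Sc-(m-1)\beta_\Sc\big).
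\label{eq:carried}
\end{align}

We first deduce~\eqref{eq:quadratic}. Let $\ell:=\lceil2\rsf\Lsf/(\Ksf'\eps)\rceil$. Then $\ell\ge3$ because $\Lsf\ge\Ksf'$, and $\ell\le\Lsf$ because $\eps\ge2\rsf/\Ksf'$. Take the $\ell$ largest classes, which contain at least $\Ksf\ell/\Lsf$ users. The left side of~\eqref{eq:carried} is at most $\Hsf$. Averaging and Lemma~\ref{lem:basic}(c) give
\begin{align*}
\eps-\frac{\ell-1}{2}\,\delta\le\frac{\Hsf\Lsf}{\Ksf\ell}=\frac{\rsf\Lsf}{\Ksf'\ell}\le\frac\eps2 .
\end{align*}
So $\delta\ge\eps/(\ell-1)\ge\Ksf'\eps^2/(2\rsf\Lsf)$.

\subsection{Information Missed by a Relay}
Now use all $\Lsf$ classes. To reach the exact threshold we also need a lower bound on $\bar H(G|T_h^{\Lsf})$. Choose distinct relays $h_1=h,h_2,\ldots,h_\rsf$. List the pairs $(j,\Sc)$ with $2\le j\le\rsf$ and $\{h_1,\ldots,h_j\}\subseteq\Sc$ in order of increasing $j$. Their number is
\begin{align*}
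\sum_{j=2}^{\rsf}\binom{\Hsf-j}{\rsf-j}=\binom{\Hsf-1}{\rsf-2}=\Ksf''-\Ksf'.
\end{align*}
Starting from $T_h^\Lsf$, reveal $X_{h_j}^{\Gamma_{m(\Sc)}}$ for each pair in turn.

At the pair $(j,\Sc)$, every variable revealed earlier belongs to one of the relays $h_1,\ldots,h_j$, and these all lie in $\Sc$. The current variable has not been revealed, because different users of relay $h_j$ lie in different classes. Its conditional entropy is therefore at least its entropy given $Z_\Sc$ and all the other $X_k^{\Gamma_m}$ with $k\in\Sc$, $m\in[\Lsf]$.

Given $Z_\Sc$, these $\rsf\Lsf$ variables have joint entropy $\alpha_\Sc$. The other $\rsf-1$ variables of class $m(\Sc)$ account for at most $(\rsf-1)\Rsf$, and the other classes for at most $(\Lsf-1)\beta_\Sc$. Thus
\begin{align}
\bar H(G|T_h^\Lsf)\ge\sum_{(j,\Sc)}\big(\alpha_\Sc-(\Lsf-1)\beta_\Sc-(\rsf-1)\Rsf\big).
\label{eq:missed}
\end{align}

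For every $h$ we have $\bar H(T_h^\Lsf)+\bar H(G|T_h^\Lsf)=1$. Sum this over $h$, insert~\eqref{eq:carried} and~\eqref{eq:missed}, and average. Since $\Ksf/\Hsf=\Ksf'/\rsf$,
\begin{align*}
\frac{\Ksf'}{\rsf}\Big(\alpha-\frac{\Lsf-1}{2}\beta\Big)
+(\Ksf''-\Ksf')\big(\alpha-(\Lsf-1)\beta-(\rsf-1)\Rsf\big)\le1 .
\end{align*}
As $\Lsf\ge3$, Lemma~\ref{lem:basic}(c) lets us replace $(\alpha,\beta)$ by $(\eps,\delta)$. Substituting $\Rsf=(\eps+\delta)/\rsf$ gives~\eqref{eq:general}. Hence $\delta^\star>0$ for $\eps>\eps_1$. For $\eps\le\eps_1$, the point $q=1$ and memory sharing give $\delta^\star=0$.

\section{Proof of Thm.\ref{thm:linear}}
\label{sec:linear}
\subsection{A Subspace Inequality}
The next lemma adapts the iterated intersections of~\cite{pk} from matrix ranks to submodular functions. This form allows nonlinear caches.

\begin{lem}
\label{lem:subspace}
Let $E_1,\ldots,E_\ell$ be subspaces of a space of dimension $D$. Let $\rho_1,\ldots,\rho_\ell$ be real functions on its subspaces such that $\rho_m(0)=0$,
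\begin{align*}
&\rho_m(E+E')+\rho_m(E\cap E')\le\rho_m(E)+\rho_m(E'),\\
&0\le\rho_m(E)-\rho_m(E')\le\dim E-\dim E'\quad\text{if }E'\subseteq E.
\end{align*}
Then for every integer $q\ge0$,
\begin{align*}
q\sum_m\rho_m(E_m)\le\binom{q+1}{2}D+\sum_{l<m}\rho_m(E_l).
\end{align*}
\end{lem}
\begin{IEEEproof}
Put $E_m^1:=E_m$ and $E_m^{t+1}:=E_m^t\cap\sum_{l<m}E_l^t$. For every $t$,
\begin{align*}
\sum_m\big(\dim E_m^t-\dim E_m^{t+1}\big)=\dim\sum_mE_m^t\le D.
\end{align*}
It follows that $\sum_m\rho_m(E_m^{t+1})\ge\sum_m\rho_m(E_m)-tD$. On the other hand, monotonicity and submodularity give
\begin{align*}
\rho_m(E_m^{t+1})\le\rho_m\Big(\sum_{l<m}E_l^t\Big)\le\sum_{l<m}\big(\rho_m(E_l^t)-\rho_m(E_l^{t+1})\big).
\end{align*}
Sum over $m$ and over $t\in[q]$. The right side telescopes in $t$.
\end{IEEEproof}

\subsection{Two Ways to Group the Users}
We keep the notation of Section~\ref{sec:general}. Independent copies of a scheme with linear delivery form such a scheme over an extension field, so we may assume $|\FF|\ge\Hsf$. Let $V:=\FF^{(\Nsf-1)\Bsf}$. Given $F_{n_0}$, the variable $X_h^\Gamma$ is equivalent to $A_h^\Gamma G$ for a linear map $A_h^\Gamma$ on $V$.

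We index coordinates by certain sets of relays $\Jc$, called {\it slots}, and fix a linear code $C$ on the slots. Every user $\Sc$ gets its own $k$ independent copies of the library, with corresponding variables $G_{\Sc,1},\ldots,G_{\Sc,k}$. From them it forms a vector $\xi_\Sc\in C\otimes V$ supported on slots $\Jc\subseteq\Sc$. There are two constructions.
\begin{enumerate}
\item The slots are the single relays, $k=1$, and the classes are the $\ell=\Lsf$ Baranyai classes. The code $C$ is a Reed--Solomon code of length $\Hsf$ and dimension $\Hsf-\rsf+1$. It has a codeword $c_\Sc$ with support exactly $\Sc$, and $\xi_\Sc:=c_\Sc\otimes G_{\Sc,1}$.
\item The slots are the $(\rsf-1)$-sets, $k=\rsf-1$, and $C=\FF^{\Ksf''}$. The $\rsf$ slots inside $\Sc$ hold $G_{\Sc,1},\ldots,G_{\Sc,\rsf-1}$ and minus their sum. The users are divided into $\ell=\Hsf$ classes by the value of $\sum_{h\in\Sc}h$ modulo $\Hsf$, as in~\cite{gs}. Two users of one class cannot share $\rsf-1$ relays.
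\end{enumerate}
In each case $\dim C/(k\Ksf)$ is the corresponding $\eta$ of Thm.\ref{thm:linear}, and users of one class occupy disjoint sets of slots. Moreover, for every $\Gamma$, the two lists
\begin{align}
\big(A_h^\Gamma(\xi_\Sc)_\Jc:\ h\in\Jc\subseteq\Sc\big),\qquad
\big(A_h^\Gamma G_{\Sc,i}:\ h\in\Sc,\ i\in[k]\big)
\label{eq:lists}
\end{align}
determine each other. In the first construction they differ by nonzero scalars. In the second, each $h\in\Sc$ lies in all but one of the slots inside $\Sc$, and the entries in these slots sum to zero.

\subsection{The Bound}
Let $E_m$ be the space of linear functionals on $C\otimes V$ spanned by the coordinates of the maps $\xi\mapsto A_h^{\Gamma_m}\xi_\Jc$, over all slots $\Jc$ and all $h\in\Jc$. For a space $E$ of functionals, let $\rho_m(E)$ be the entropy of their values at $\sum_{\Sc\in\Gamma_m}\xi_\Sc$. This entropy is conditioned on $(Z_\Sc,F_{n_0})$ in each of the $k$ copies belonging to $\Sc$, for every $\Sc\in\Gamma_m$. The functions $\rho_m$ satisfy the hypotheses of Lemma~\ref{lem:subspace}.

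By disjointness of the slots,~\eqref{eq:lists} and Lemma~\ref{lem:basic}(a), the values of $E_m$ and the conditioning determine every $G_{\Sc,i}$ with $\Sc\in\Gamma_m$. For $l\ne m$, the values of $E_l$ are a function of the second lists in~\eqref{eq:lists} with $\Gamma=\Gamma_l$ and $\Sc\in\Gamma_m$, to which Lemma~\ref{lem:basic}(b) applies. Therefore
\begin{align*}
\rho_m(E_m)\ge k\dim V\sum_{\Sc\in\Gamma_m}\alpha_\Sc,\qquad
\rho_m(E_l)\le k\dim V\sum_{\Sc\in\Gamma_m}\beta_\Sc .
\end{align*}
Apply Lemma~\ref{lem:subspace} with $D=\dim C\dim V$, average, and divide by $k\Ksf\dim V$:
\begin{align*}
q\alpha-\frac{\ell-1}{2}\beta\le\binom{q+1}{2}\eta .
\end{align*}
Take $q=\lfloor\eps/\eta\rfloor\le(\ell-1)/2$. Lemma~\ref{lem:basic}(c) then gives~\eqref{eq:linear}.

\section{Proof of Thm.\ref{thm:exact}}
\label{sec:exact}
For $\rsf=2$ the users are the edges of the complete graph on $[\Hsf]$. We have $D_2=\binom\Hsf2-1$, so the points $q=1$ and $q=2$ of Thm.\ref{thm:scheme} are
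\begin{align*}
(\eps,\Rsf)=\Big(\frac2\Hsf,\frac1\Hsf\Big),\qquad
(\eps,\Rsf)=\Big(\frac{4}{\Hsf+1},\frac{2(\Hsf-1)}{(\Hsf-2)(\Hsf+1)}\Big).
\end{align*}
The line through them is~\eqref{eq:exact}. We show that no file-wise linear scheme lies below this line, for any $\eps$.

\subsection{Reduction to Subspaces}
Let $V$ now be the space of all libraries, of dimension $v:=\Nsf\Bsf$. For each user $e$, choose a subspace $W_e$ of the kernel of $Z_e$ of dimension $w:=\lceil\eps v\rceil$. Fix distinct demands $(d_e)$, and consider their $\Nsf$ cyclic shifts $(d_e+\sigma)$, with file indices taken modulo $\Nsf$. Under shift $\sigma$, write $X_h=\sum_jA^\sigma_{h,j}F_j$.

Let $U_h$, of dimension $u:=\Nsf\lfloor\Rsf\Bsf\rfloor$, be the space of lists of $\Nsf$ messages to relay $h$. Define
\begin{align*}
A_{h,e}:V\to U_h,\qquad A_{h,e}(F):=\big(A^\sigma_{h,d_e+\sigma}F_{d_e+\sigma}\big)_\sigma .
\end{align*}
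For $f=\{h,k\}$ put $U_f:=U_h\oplus U_k$ and $A_{f,e}:=(A_{h,e},A_{k,e})$. We claim that
\begin{align}
y_e\in W_f\text{ for all }e\ \text{ and }\ \sum_eA_{f,e}y_e=0
\quad\Longrightarrow\quad y_f=0.
\label{eq:decode}
\end{align}
Indeed, for each $\sigma$ form the library whose file $d_e+\sigma$ is the corresponding block of $y_e$, with all other files zero. The placement is file-wise, so user $f$ has a zero cache. It also receives zero under shift $\sigma$. In a linear scheme with error probability below $1/2$, the requested file is determined by these data, so block $d_f+\sigma$ of $y_f$ is zero. This holds for all $\sigma$.

By~\eqref{eq:decode}, $A_{f,f}$ is injective on $W_f$, and we can choose a subspace $I_f$ with
\begin{align*}
U_f=A_{f,f}W_f\oplus I_f,\qquad A_{f,e}W_f\subseteq I_f\ \ (e\ne f),\qquad \dim I_f=s:=2u-w .
\end{align*}
It suffices to prove
\begin{align}
\Hsf w\le2v+\binom{\Hsf-1}{2}s,
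\label{eq:goal}
\end{align}
because $w\ge\eps v$ and $s\le\delta v$.

Give each relay its own copy of $V$. For $f=\{h,k\}$ with $h<k$, let $\hat W_f\subseteq V^\Hsf$ consist of the vectors with $y\in W_f$ in position $h$, $-y$ in position $k$, and zero elsewhere. Let $\hat I_f\subseteq U:=\bigoplus_hU_h$ be $I_f$ with its $U_k$ component negated. Let $\hat A_e:=\bigoplus_hA_{h,e}:V^\Hsf\to U$. Then
\begin{align}
\hat A_e\hat W_f\subseteq\hat I_f\ \ (e\ne f),\qquad \hat A_e\hat W_e\oplus\hat I_e=U_e .
\label{eq:hat}
\end{align}

Put $n:=\Hsf-1$. The entries of any vector in any $\hat W_f$ sum to zero, so all the $\hat W_f$ together span at most $nv$ dimensions. We bound this dimension from below by adding the edges in a suitable order. For a graph $\Gamma$, write $W_\Gamma:=\sum_{f\in\Gamma}\hat W_f$ and $I_\Gamma:=\sum_{f\in\Gamma}\hat I_f$.

\subsection{Adding the Edges}
\paragraph*{The star}
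Let $z_h$ be the codimension in $U_h$ of the projection of $\sum_f\hat I_f$ to $U_h$. Choose a relay $o$ with the smallest $z_h$, and put $z:=z_o$. Begin with the star $\Gamma_0$ of all edges at $o$. Each of its edges has a position not used by the others, so $\dim W_{\Gamma_0}=nw$.

Let $U':=\bigoplus_{h\ne o}U_h$, and let $b(\Gamma)$ be the dimension of the image of $U'$ in $U/I_\Gamma$. Below, $\Gamma_m$ denotes the star together with an $m$-regular graph on the other $n$ relays. Since $\Gamma_m$ contains every edge at $o$, the space $U/(I_{\Gamma_m}+U')$ has dimension $z$. Hence
\begin{align}
b(\Gamma_m)\ge\gamma_m:=(n+1)u-z-n(1+m/2)s .
\label{eq:gamma}
\end{align}
Also, $I_{\Gamma_m}$ lies in the direct sum of its projections to the $U_h$, so
\begin{align}
b(\Gamma_m)\ge\sum_{h\ne o}z_h\ge nz .
\label{eq:nz}
\end{align}

\paragraph*{Even $n$}
Split the remaining edges into $n-1$ perfect matchings of $[\Hsf]\setminus\{o\}$, and add the $m$-th matching one edge at a time. By~\eqref{eq:hat}, modulo $I_{\Gamma_m}$ the map $\hat A_e$ vanishes on everything added before $e$ and sends $\hat W_e$ onto the image of $U_e$. So adding $e$ raises the dimension by at least the dimension of that image. The spaces $U_e$ of one matching span $U'$, and therefore
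\begin{align}
\dim W_{\Gamma_m}-\dim W_{\Gamma_{m-1}}\ge b(\Gamma_m).
\label{eq:even}
\end{align}

\paragraph*{Odd $n$}
Label the other relays by the integers modulo $n$. The edges $\{i,i+j\}$ with a fixed $j\in[(n-1)/2]$ form a $2$-regular graph, and these graphs partition the remaining edges. Let $\Lambda$ be the one that takes $\Gamma_{m-2}$ to $\Gamma_m$. It has $n$ edges. Since $\FF^2$ has at least three lines, we can assign a line $L_e\subset\FF^2$ to each $e\in\Lambda$ so that adjacent edges get different lines. We pass from $W_{\Gamma_{m-2}}\otimes\FF^2$ to $W_{\Gamma_m}\otimes\FF^2$ in two rounds.

In the first round, add the spaces $\hat W_e\otimes L_e$ one at a time. Work modulo
\begin{align*}
I_{\Gamma_{m-2}}\otimes\FF^2+\sum_{f\in\Lambda}\hat I_f\otimes L_f .
\end{align*}
The map $\hat A_e\otimes\mathrm{id}$ vanishes on everything added earlier and sends $\hat W_e\otimes L_e$ onto the image of $U_e\otimes L_e$. The two lines at each relay span $\FF^2$, so the spaces $U_e\otimes L_e$ span $U'\otimes\FF^2$. This round thus raises the dimension by at least $2b(\Gamma_{m-2})-ns\ge2\gamma_{m-1}$.

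In the second round, enlarge each $\hat W_e\otimes L_e$ to $\hat W_e\otimes\FF^2$ in turn. Let $\psi_e:\FF^2\to\FF$ have kernel $L_e$. Modulo $I_{\Gamma_m}$, the map $\hat A_e\otimes\psi_e$ vanishes on the current space and sends $\hat W_e\otimes\FF^2$ onto the image of $U_e$. Every relay other than $o$ lies on two edges of $\Lambda$. By Shearer's inequality for the rank function, the dimensions of these images sum to at least $2b(\Gamma_m)$.

Halving the total of the two rounds,
\begin{align}
\dim W_{\Gamma_m}-\dim W_{\Gamma_{m-2}}\ge\gamma_{m-1}+b(\Gamma_m).
\label{eq:odd}
\end{align}

\paragraph*{Summation}
For either parity,~\eqref{eq:gamma},~\eqref{eq:even} and~\eqref{eq:odd} give
\begin{align*}
nv\ge nw+\sum_{m=1}^{n-2}\gamma_m+b(\Gamma_{n-1}).
\end{align*}
A convex combination of~\eqref{eq:gamma} and~\eqref{eq:nz} gives
\begin{align*}
b(\Gamma_{n-1})\ge\frac{2}{n+1}\gamma_{n-1}+\frac{n-1}{n+1}\,nz=2u-ns+(n-2)z .
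\end{align*}
The terms in $z$ cancel, and we are left with
\begin{align*}
nv\ge nw+n(n-1)u-\frac{n(n-1)(n+2)}{4}\,s .
\end{align*}
With $u=(w+s)/2$ this becomes $2v\ge(n+1)w-\binom n2s$, which is~\eqref{eq:goal}. This proves~\eqref{eq:exact}.

\subsection{Four Relays}
The last two terms in~\eqref{eq:four} are the bound just proved and the cut-set bound. The first two follow from subspace versions of the acyclic-set arguments of~\cite{wanuncoded}; see also~\cite[Example~2]{wan}.

For distinct users $e_1,e_2,\ldots$, let $P_k:=W_{e_1}\cap\cdots\cap W_{e_k}$, so that $\dim P_k\ge(1-k\mu)v$. The map
\begin{align*}
(y_k)_k\mapsto\Big(\sum_kA_{h,e_k}y_k:\ h\in e_1\cup e_2\cup\cdots\Big)
\end{align*}
is injective on $\bigoplus_kP_k$. To see this, apply~\eqref{eq:decode} with $f=e_k$ for the first $k$ with $y_k\ne0$.

The three edges of a triangle give $3u\ge(3-6\mu)v$, so $\Rsf\ge1-2\mu$. Next order all six users, starting with $\{1,2\}$ and $\{3,4\}$. The space $\bigoplus_{k\ge3}P_k$ maps injectively into $I_{\{1,2\}}\oplus I_{\{3,4\}}$. Hence $4u-2w\ge(4-18\mu)v$, so $\Rsf\ge3/2-5\mu$.

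The corner points of~\eqref{eq:four} are
\begin{align*}
(\mu,\Rsf)=(0,\tfrac32),\ (\tfrac16,\tfrac23),\ (\tfrac15,\tfrac35),\ (\tfrac12,\tfrac14),\ (1,0).
\end{align*}
The first, third and fourth are the points $q=3,2,1$ of Thm.\ref{thm:scheme}, and the last is trivial. The second is achieved by the interference elimination scheme of~\cite{wanuncoded}, which can be written as follows.

The MAN scheme at $\mu=1/6$ has one message of length $\Bsf/6$ for each pair of users. The twelve messages for intersecting pairs pass through the common relay, three per relay. Let $m_j$, $j\in[3]$, be the message for user $\{1,j+1\}$ and its complement. In odd characteristic, send to the four relays, respectively,
\begin{align*}
m_1+m_2+m_3,\quad m_1-m_2-m_3,\quad -m_1+m_2-m_3,\quad -m_1-m_2+m_3 .
\end{align*}
Each user adds its two sums and obtains $\pm2$ times the message it needs. The load is $4/6$. Memory sharing over a large field of odd characteristic completes the proof.

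\appendices
\section{Proof of Remark~\ref{rem:compare}}
Fix a user $\Sc$ and let $q=\Ksf'-g+1$. In Thm.\ref{thm:scheme} and in~\cite[Thm.1 and Thm.3]{wan}, the memory is
\begin{align*}
\Msf=\Nsf\,\frac{c}{c+\rsf\binom{\Ksf'-1}{q-1}},
\end{align*}
where $c$ is the number of collections stored by $\Sc$. In~\cite[Thm.1]{wan} these are all $\Qc$ with no member inside $\Sc$. In~\cite[Thm.3]{wan} they must also satisfy $\cup\Qc\ne[\Hsf]$. Ours must satisfy the stronger condition $\Sc\not\subseteq\cup\Qc$, so our memory is never larger. The scheme of~\cite{zy} has $\eps=q/\Ksf'$ at gain $g$, and $\eps_q\ge q/\Ksf'$ by the union bound $D_q\le\rsf\binom{\Ksf'}{q}$.

Now let $\rsf\ge3$ and $\binom{\Hsf-2}{\rsf-2}+2\le g\le\Ksf'-2$, that is, $3\le q\le\binom{\Hsf-2}{\rsf-1}-1$. This forces $\Hsf\ge\rsf+2$ and $q\le\Ksf'-\rsf$. Some collection avoids two relays of $\Sc$, so the union bound is strict and our memory is below that of~\cite{zy}. For these gains the memory of~\cite{wanita} equals that of~\cite{zy}, by~\cite[Corollary~1]{wanita}.

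Finally, take distinct relays $h_0,h_1\notin\Sc$. There are $\Ksf'-\rsf$ sets of size $\rsf-1$ that avoid $h_0$ and are not inside $\Sc$. Since $3(\rsf-2)\ge\rsf$, three of them, each containing $h_1$, cover $\Sc$. Extend these three to a collection of $q$ such sets. Both schemes of~\cite{wan} store this collection at $\Sc$, and ours does not.

\end{document}
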